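# Fairness Elicitation with Arbitrary Judgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning under fairness judgments elicited from stakeholders, with no restriction on what the judgments say. Known reductions from this problem to classification need the judgments to define a convex program. We show that convexity is unnecessary. For arbitrary judgments about a fixed number of randomly drawn individuals, fair learning reduces in polynomial time to two separate tasks: ordinary binary classification, and assigning outcomes to $\mathrm{poly}(1/\varepsilon)$ explicitly listed individuals. As a consequence, a menu of judgments has an oracle-efficient $\alpha$-approximate learner *if and only if* its constraint satisfaction problem has a polynomial-time $\alpha$-approximation. The main step uses a classifier of single individuals to learn a model of the stakeholders that evaluates every hypothesis as they would. The stakeholders answer one non-adaptive questionnaire, of length linear in the VC dimension. We also show that algorithms which output mixtures of hypotheses, as earlier reductions do, need exponentially many oracle calls.

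## 1 Introduction

Jung, Kearns, Neel, Roth, Stapleton and Wu [18] proposed that stakeholders define fairness by example. A panel looks at pairs of individuals and says how their outcomes should be related. An algorithm with access to an ordinary classification oracle then finds the most accurate mixture of classifiers that respects the answers. The panel may constrain whichever pairs it likes, but two things are still decided for it:

1. *What it may say.* Every judgment is built from the statement "$A$ should do at least as well as $B$."
2. *How its answers count.* Violations are charged through one convex penalty on acceptance probabilities.

These choices make the learning problem convex, and they exclude much that stakeholders might believe. A panel may think that two applicants from one household should not both receive a scarce benefit, or that at least one of them should. It may think that if two defendants are released, then a third must be. It may want one person placed in a strictly higher tier than another, or care about how many judgments are violated rather than by how much.

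Some of these problems contain Max-Cut, so they are hard even when there is nothing to learn. The right question is therefore: *does combining fairness with learning create any difficulty beyond that of each task alone?*

There is reason to expect that it does. A classification oracle optimizes only linear functions of a classifier, and the panel is absent when the classifier is deployed. Nor can we solve the fairness problem on the training set and fit a classifier to the result. That problem may have exponentially many good solutions, only one of which is learnable. Nevertheless, we prove that up to polynomial factors the answer is no.

### 1.1 Results

**The Model.** A panel is shown $k$ individuals, for a constant $k$, and picks an answer from a finite menu. Its answers may be noisy, inconsistent and arbitrarily complex. The *profile* of a decision rule is the joint distribution of the panel's answer and the rule's outcomes on $k$ independent individuals. Error, violation rates and the usual group statistics are all functions of the profile.

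**The Reduction.** Take any *solver*, meaning any procedure that assigns outcomes to a finite population whose judgments are listed explicitly. Our algorithm (Theorem 3.1) builds such a population, of size $\mathrm{poly}(1/\varepsilon)$, with two properties:

1. The profile of every hypothesis is matched within $\varepsilon$ by some assignment of outcomes to this population.
2. The profile of the solver's assignment is matched within $\varepsilon$, on the true distribution, by a rule that the algorithm outputs.

The algorithm makes $\mathrm{poly}(1/\varepsilon)$ calls to the oracle and the solver, and otherwise runs in polynomial time. For VC dimension $d$ it asks $\tilde O(d/\varepsilon^4)+\mathrm{poly}(1/\varepsilon)$ questions. The first term matches the bound stated in [18] for the convex problem.

**Consequences.** Section 5 derives the following.

- For every menu, the approximation ratios attainable by oracle-efficient learners are exactly those attainable for the corresponding constraint satisfaction problem.
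- For arbitrary pairwise judgments on binary outcomes, loss $O(\sqrt{\log(1/\varepsilon)})\cdot\mathrm{OPT}+\varepsilon$ is attainable oracle-efficiently.
- If the panel orders each pair, possibly with cycles, a ranking rule with loss $(1+\zeta)\mathrm{OPT}+\varepsilon$ is attainable oracle-efficiently for every fixed $\zeta>0$.
- With a brute-force solver, $\mathrm{poly}(1/\varepsilon)$ oracle calls recover every tradeoff between accuracy and fairness, up to an additive error.

We also show that mixtures of hypotheses can require $2^{\Omega(1/\varepsilon)}$ oracle calls on a problem that our algorithm solves in polynomial time. Our polynomials are large, and we have not optimized them. As in [18], fairness is measured on average over random individuals.

### 1.2 Related Work

Dwork et al. [9] formulate individual fairness on a known population as a linear program, which in our terms is a solver. Rothblum and Yona [21] introduce fairness on random pairs. They observe that the fraction of violated pairs is non-convex, and their efficient algorithms use convex surrogates. Jung et al. [18] give an oracle-efficient algorithm for elicited convex constraints, and [6, 7] treat related constraints online. Other work learns a similarity metric [17, 20] or repairs scores on a fixed pool [23]. We judge mixtures by their realized outcomes, so our result complements the guarantee of [18], which concerns their acceptance probabilities.

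Reductions for group fairness [1] also output mixtures. The closest non-convex result is due to Alabi, Immorlica and Kalai [4]. They optimize any Lipschitz function of the losses on a few given groups, by a grid search that is exponential in the number of groups. Our objectives are not functions of a constant number of linear statistics. The reduction from ranking to classification in [3] needs a classifier of *pairs*.

Our outer loop is the boosting argument behind weak regularity and multicalibration [12, 15, 24]. The idea of testing a model against both the hypotheses and the decisions derived from the model comes from loss outcome indistinguishability [14]; see also [16] for constraints. Dwork et al. [10] obtain indistinguishable models of graphs using kernels on pairs. Applied directly, this approach would need an auditor for products $h_1(x_1)\cdots h_k(x_k)$. Our main technical contribution is to build that auditor from an oracle for single hypotheses.

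Section 4 adapts sampling theorems for dense constraint satisfaction and partition problems [5, 11, 13]. We include a proof because we need a polynomial-time decoder for every assignment.

## 2 Problem Formulation

Individuals $z=(x,y)$ are drawn from an unknown distribution $\mathcal P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. Here $x$ holds the features, and $y$ holds the label and anything else that is visible only in training. We make the usual measurability assumptions and take $L_2(\mathcal P)$ to be separable.

Fix a constant $k\ge2$, an outcome set $[q]$ and a finite menu $\Gamma$ of answers. A *panel* is an arbitrary function $w:\mathcal Z^k\to\Delta\Gamma$. A *question* is a tuple $\mathbf z$ of $k$ sampled individuals, and it receives an independent answer drawn from $w(\mathbf z)$. As in [18], an individual may appear in many questions. An answer may also record labels, group memberships, and which stakeholder responded.

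A *rule* is a function $f:\mathcal X\to\Delta[q]$. It gives outcome $a$ with probability $f_a(x)$, independently for each individual.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathcal P)$ or $L_2(\mathcal P^k)$. The function $\mathbf z\mapsto\prod_i g_i(z_i)$ is denoted $g_1\otimes\cdots\otimes g_k$. Constants and degrees of polynomials may depend on $k$.

### 2.1 Fairness Loss

The *profile* of $f$ is the vector with the $D=|\Gamma|q^k$ entries
$$
\Pi_w(f)[j,\mathbf a]=\langle w_j,\;f_{a_1}\otimes\cdots\otimes f_{a_k}\rangle,\qquad j\in\Gamma,\ \mathbf a\in[q]^k .
$$
This is the probability that a random tuple receives answer $j$ and outcomes $\mathbf a$. A rational table $\ell:\Gamma\times[q]^k\to[-1,1]$ defines the loss
$$
L_w(f)=\sum_{j,\mathbf a}\ell(j,\mathbf a)\,\Pi_w(f)[j,\mathbf a].
$$
For example, $\ell$ may indicate that $\mathbf a$ violates judgment $j$, or that $a_1$ differs from the first individual's label. It may also be a weighted average of the two.

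### 2.2 Cost-sensitive Classification

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$ and contain both constant functions. Given points $x_i$ with real costs $c_i$, a *cost-sensitive classification oracle* returns some $h\in\mathcal H$ minimizing $\sum_i c_ih(x_i)$. An algorithm is *oracle-efficient* if it runs in polynomial time and outputs a rule that can be evaluated in polynomial time. Oracle calls and evaluations of returned hypotheses count as single steps.

Our benchmark $\mathcal B$ consists of all rules $p$ such that each $p_a$ is a difference of two mixtures over $\mathcal H$. It includes:

- for two outcomes, every hypothesis and every mixture;
- every multiclass classifier whose classes have indicators in $\mathcal H$;
- every quantized score whose upper level sets have indicators in $\mathcal H$, such as linear scores when $\mathcal H$ is the class of halfspaces.

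### 2.3 Finite Instances

An *instance* is an explicit table $I:[N]^k\to\Delta\Gamma$. We regard it as a panel for the uniform distribution on $[N]$, which defines $\Pi_I$ and $L_I$. An *assignment* $\sigma:[N]\to[q]$ is regarded as the rule $\sigma_a(n)=\mathbb 1[\sigma(n)=a]$. A *solver* is any procedure that maps an instance to a nonempty set of assignments. It never sees features or hypotheses.

## 3 Risk Minimization

Throughout, $K$ denotes a sufficiently large polynomial in $q$, $|\Gamma|$, $1/\varepsilon$ and $\log(1/\delta)$. It does not depend on $d$. Our main result is the following.

**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1/2)$. For every $\mathcal P$, $w$, $\mathcal H$ and solver, with probability at least $1-\delta$, Algorithm 1 outputs a virtual panel $v:\mathcal X^k\to\Delta\Gamma$, an instance $I$ on $N\le K$ individuals, the solver's output $\Sigma$ on $I$, and rules $(f_\sigma)_{\sigma\in\Sigma}$, such that:*

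1. *For every $p\in\mathcal B$, $\ \|\Pi_v(p)-\Pi_w(p)\|_\infty\le\varepsilon$.*
2. *For every $p\in\mathcal B$, some assignment $\sigma\in[q]^N$ has $\|\Pi_I(\sigma)-\Pi_w(p)\|_\infty\le\varepsilon$.*
3. *For every $\sigma\in\Sigma$, $\ \|\Pi_w(f_\sigma)-\Pi_I(\sigma)\|_\infty\le\varepsilon$.*

*The algorithm calls the oracle and the solver at most $K$ times. It asks $O\big(d\varepsilon^{-4}\log\frac{|\Gamma|}{\varepsilon\delta}\big)+K$ questions, all chosen before any answer is seen. Its remaining running time is polynomial in $d$, $K$ and the length of the solver's outputs. Each $f_\sigma$ can be evaluated in time $K$ without the panel, the oracle or the solver.*

### 3.1 Outline of the Solution

A *modeler* maintains the virtual panel $v$. An *auditor* looks for a test $\tau=g_1\otimes\cdots\otimes g_k$ on which $v$ and $w$ disagree. Each such test lets the modeler move $v$ closer to $w$ in $L_2$, so only polynomially many can be found. The factors of a test must be computable on new individuals, since they become part of $v$.

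There are two kinds of tests. The first kind ensures that $v$ evaluates all hypotheses correctly. We cannot search over products of hypotheses directly, so Section 3.2 constructs a short list $U\subseteq\mathcal H$ whose products suffice. The second kind checks the solver's own proposals. We run the solver on a sample judged by $v$ and extend its assignments to rules, using the procedure Decode of Section 4. This extension is possible because $v$ can be consulted at deployment time.

Let $\beta$ be the largest power of $1/2$ that is at most $\varepsilon/(10k2^k)$. For large constants $C_1,C_2$, set
$$
s=\Big\lceil \frac{C_1}{\beta^{2}}\ln\frac{|\Gamma|}{\beta\delta}\Big\rceil,\qquad m=2k|\Gamma|s,\qquad r_0=\frac{8m}{\beta^2},\qquad \mu=\frac{\beta}{3r_0^k},
$$
$$
T=\mu^{-2}+1,\qquad \rho=\frac{\delta}{3T},\qquad N=\Big\lceil \frac{C_2D}{\beta^{4}}\ln\frac{D}{\beta\rho}\Big\rceil .
$$
Write $\mathrm{proj}$ for Euclidean projection onto the relevant simplex, and $e_j$ for a coordinate vector.

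> **Algorithm 1.** Let $v$ be uniform on $\Gamma$ everywhere. Repeat:
>
> 1. Compute $U=\mathrm{Audit}(v)$.
> 2. Draw fresh $x_1,\dots,x_N$ and set $I(n_1,\dots,n_k)=v(x_{n_1},\dots,x_{n_k})$. Run the solver to get $\Sigma$. Let $f_\sigma=\mathrm{Decode}(\sigma)$ for each $\sigma\in\Sigma$.
> 3. Take as tests all products of $k$ members of $U$, and all products $f_{\sigma,a_1}\otimes\cdots\otimes f_{\sigma,a_k}$ with $\sigma\in\Sigma$. For every test $\tau$ and answer $j$, estimate $\langle w_j-v_j,\tau\rangle$ within $\mu$.
> 4. If some estimate exceeds $2\mu$ in absolute value, let $\xi$ be its sign and update $v\leftarrow\mathrm{proj}(v+\mu\xi\tau e_j)$ pointwise. Otherwise output $v,I,\Sigma,(f_\sigma)$ and stop.

In the main text we assume that all estimates have their stated accuracy. Appendix A constructs them and accounts for questions, time and failure probability.

### 3.2 The Auditor's Response

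Let $F:\mathcal Z^k\to[0,1]$, $i\in[k]$ and $\mathbf t\in\mathcal Z^{k-1}$. The *slice* $F^{i,\mathbf t}(z)$ is the value of $F$ on the tuple formed by inserting $z$ into $\mathbf t$ at position $i$. We think of $\mathbf t$ as a precedent against which $z$ is judged.

We first show that a function nearly orthogonal to a few random slices is nearly orthogonal to a typical slice. Covariance bounds of this type are known; see [22].

**Lemma 3.2.** *Let $\phi,\phi_1,\dots,\phi_s$ be i.i.d. vectors of norm at most $1$ in a separable Hilbert space. With probability at least $1-2se^{-s\beta^2/32}$, every $g$ with $\|g\|\le1$ and $\max_l|\langle\phi_l,g\rangle|\le\beta$ satisfies $\mathbb E_\phi\langle\phi,g\rangle^2\le16\beta^2$.*

The proof is in Appendix A.1.

Draw $s$ precedents $A$ from $\mathcal P^{k-1}$ once, at the start of Algorithm 1. In each round, draw $s$ further precedents $A'$ after $v$ has been fixed. Let $\Phi$ be the family of the $m$ slices
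$$
w_j^{i,\mathbf t}\ \ (\mathbf t\in A)\qquad\text{and}\qquad v_j^{i,\mathbf t}\ \ (\mathbf t\in A'),\qquad j\in\Gamma,\ i\in[k].
$$
By Lemma 3.2, with high probability, every $F\in\{w_j,v_j:j\in\Gamma\}$, every $i$ and every $g$ with $\|g\|\le 1$ satisfy
$$
\max_{\phi\in\Phi}|\langle\phi,g\rangle|\le\beta\quad\Longrightarrow\quad \mathbb E_{\mathbf t\sim\mathcal P^{k-1}}\langle F^{i,\mathbf t},g\rangle^2\le16\beta^2. \tag{1}
$$
This holds for all $g$ simultaneously, so $A$ can be reused across rounds.

For a list $U=(u_1,\dots,u_r)$ of hypotheses, define an operator on $L_2(\mathcal P)$ by
$$
Q_U=\Big(\mathrm{Id}+\sum_{l}u_l\langle u_l,\cdot\rangle\Big)^{-1}.
$$
Thus $Q_Ug$ is the residual of ridge regression of $g$ on $U$. The operator is self-adjoint, and $0\preceq Q_U\preceq\mathrm{Id}$. Its definition gives
$$
g-Q_Ug=\sum_l c_lu_l,\qquad c_l=\langle u_l,Q_Ug\rangle,\qquad \sum_l c_l^2=\langle Q_Ug,\,g-Q_Ug\rangle\le\|g\|^2. \tag{2}
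$$

We want the residual of *every hypothesis* to be nearly orthogonal to the slices. By self-adjointness, it is equivalent to make the residual of *each slice* nearly orthogonal to every hypothesis. The oracle can check this second condition.

> **Algorithm 2: Audit.** Start with $U$ empty. Repeat:
>
> 1. For each $\phi\in\Phi$, form a weighted sum $E_\phi(h)$ of values of $h$ at sampled points, such that $|E_\phi(h)-\langle Q_U\phi,h\rangle|\le\beta/4$ for all $h\in\mathcal H$.
> 2. Maximize each $|E_\phi(h)|$ over $\mathcal H$ using two oracle calls.
> 3. If some maximum exceeds $3\beta/4$, append its maximizer to $U$. Otherwise return $U$.

**Lemma 3.3.** *Audit returns at most $r_0$ hypotheses, and $|\langle\phi,Q_Uh\rangle|\le\beta$ for all $\phi\in\Phi$ and $h\in\mathcal H$.*

*Proof.* The inequality follows from the stopping rule and self-adjointness.

For the length of the list, consider the potential $\sum_{\phi\in\Phi}\langle\phi,Q_U\phi\rangle\in[0,m]$. By the Sherman–Morrison formula, appending $u$ decreases the term for $\phi$ by
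$$
\frac{\langle Q_U\phi,u\rangle^2}{1+\langle u,Q_Uu\rangle}\ \ge\ \frac12\langle Q_U\phi,u\rangle^2 .
$$
So no term increases. The slice that caused the step has $|\langle Q_U\phi,u\rangle|>\beta/2$, and its term decreases by more than $\beta^2/8$. Hence there are at most $8m/\beta^2=r_0$ steps. ∎

The next lemma is the key to the reduction.

**Lemma 3.4.** *Assume (1), and let $U$ be the output of Audit. For every $j\in\Gamma$ and $h_1,\dots,h_k\in\mathcal H$,*
$$
|\langle w_j-v_j,\,h_1\otimes\cdots\otimes h_k\rangle|\ \le\ 8k\beta+r_0^k\max_{g_1,\dots,g_k\in U}|\langle w_j-v_j,\,g_1\otimes\cdots\otimes g_k\rangle| ,
$$
*where the maximum is $0$ if $U$ is empty.*

*Proof.* Let $\hat h_i=h_i-Q_Uh_i$. Each of $h_i$, $\hat h_i$ and $Q_Uh_i$ has norm at most $1$.

Fix $F\in\{w_j,v_j\}$. In $\langle F,h_1\otimes\cdots\otimes h_k\rangle$, replace $h_i$ by $\hat h_i$ one position at a time. The $i$th replacement subtracts
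$$
\langle F,\ \hat h_1\otimes\cdots\otimes\hat h_{i-1}\otimes Q_Uh_i\otimes h_{i+1}\otimes\cdots\otimes h_k\rangle
=\mathbb E_{\mathbf t}\big[G(\mathbf t)\,\langle F^{i,\mathbf t},Q_Uh_i\rangle\big],
$$
where $G$ is the product of the other $k-1$ factors. The coordinates of $\mathbf t$ are independent, so $\mathbb E\,G^2\le1$. Lemma 3.3 and (1) give $\mathbb E_{\mathbf t}\langle F^{i,\mathbf t},Q_Uh_i\rangle^2\le16\beta^2$. By Cauchy–Schwarz, the change is at most $4\beta$ in absolute value. Summing over the $k$ positions and both choices of $F$,
$$
|\langle w_j-v_j,\ h_1\otimes\cdots\otimes h_k-\hat h_1\otimes\cdots\otimes\hat h_k\rangle|\le8k\beta .
$$
By (2), each $\hat h_i$ is a linear combination of at most $r_0$ members of $U$ with coefficients in $[-1,1]$. Expanding $\hat h_1\otimes\cdots\otimes\hat h_k$ completes the proof. ∎

The function $\hat h_i$ need not be close to $h_i$, and need not take values in $[0,1]$. It appears only in the analysis.

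### 3.3 The Modeler's Updates

We use the following standard potential argument both here and in Section 4.

**Lemma 3.5.** *Let $F,G$ be random vectors in a simplex, let $\tau\in[0,1]$ be a random variable, and let $\xi\in\{\pm1\}$. If $\xi\,\mathbb E[\tau(F_j-G_j)]\ge\eta>0$, then $G'=\mathrm{proj}(G+\eta\xi\tau e_j)$ satisfies*
$$
\mathbb E\|F-G'\|_2^2\le\mathbb E\|F-G\|_2^2-\eta^2 .
$$
*If $G$ starts at the center of the simplex, at most $\eta^{-2}$ such updates can occur.*

*Proof.* Projection does not increase the distance to $F$. Therefore
$$
\|F-G'\|_2^2\le\|F-G\|_2^2-2\eta\xi\tau(F_j-G_j)+\eta^2 .
$$
Take expectations. The last claim holds because the center is within distance $1$ of every point of the simplex. ∎

*Proof of Theorem 3.1.* Assume that all estimates are accurate, and that (1) and the conclusions of Theorem 4.1 below hold in every round. Appendix A.3 shows that this has probability at least $1-\delta$, and proves the resource bounds.

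Each update in step 4 has $\xi\langle w_j-v_j,\tau\rangle>\mu$. By Lemma 3.5 with $F=w(\mathbf z)$ and $G=v(\mathbf x)$, the algorithm stops within $T$ rounds. In the final round, every test satisfies
$$
|\langle w_j-v_j,\tau\rangle|\le3\mu=\beta/r_0^k\qquad\text{for all }j. \tag{3}
$$

By (3) and Lemma 3.4, $|\langle w_j-v_j,h_1\otimes\cdots\otimes h_k\rangle|\le(8k+1)\beta$ for all $h_1,\dots,h_k\in\mathcal H$. For $p\in\mathcal B$, the product $p_{a_1}\otimes\cdots\otimes p_{a_k}$ is a signed sum of $2^k$ averages of such products. Hence
$$
\|\Pi_v(p)-\Pi_w(p)\|_\infty\le2^k(8k+1)\beta\le\varepsilon-5\beta ,
$$
which proves part 1. Theorem 4.1(a) gives an assignment whose profile is within $5\beta$ of $\Pi_v(p)$, which proves part 2.

Finally, let $\sigma\in\Sigma$. Applying (3) to the tests built from $f_\sigma$ gives $\|\Pi_w(f_\sigma)-\Pi_v(f_\sigma)\|_\infty\le\beta$. With Theorem 4.1(b), this yields $\|\Pi_w(f_\sigma)-\Pi_I(\sigma)\|_\infty\le(2k+3)\beta\le\varepsilon$, which proves part 3. ∎

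## 4 Generalization

Fix a virtual panel $v$. Draw $x_1,\dots,x_N$ independently and form $I$ as in Algorithm 1. We show that assignments for $I$ and rules for $v$ have nearly the same sets of profiles. Uniform convergence does not apply directly, since the solver may return any assignment. We instead compress its assignment into a rule that compares each individual with a few precedents.

> **Algorithm 3: Decode($\sigma$).** Let $g(x)$ be uniform on $[q]$ for all $x$.
>
> 1. Search for a slice $\phi=v_j^{i,\mathbf t}$ with $\mathbf t\in\{x_1,\dots,x_N\}^{k-1}$, an outcome $a$ and a sign $\xi$ such that
> $$\frac{\xi}{N}\sum_n\phi(x_n)\big(\sigma_a(n)-g_a(x_n)\big)>\beta .$$
> If they exist, update $g\leftarrow\mathrm{proj}(g+\beta\xi\phi e_a)$ pointwise and repeat this step.
> 2. Return the rule $f_\sigma$ obtained by rounding each partial sum $g_1+\dots+g_a$ down to a multiple of $\beta$.

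**Theorem 4.1.** *Decode makes at most $\beta^{-2}$ updates. With probability at least $1-\rho$ over the sample, both of the following hold:*

*(a) For every rule $p$, some assignment $\sigma$ has $\|\Pi_I(\sigma)-\Pi_v(p)\|_\infty\le5\beta$.*

*(b) For every assignment $\sigma$, $\ \|\Pi_v(f_\sigma)-\Pi_I(\sigma)\|_\infty\le(2k+2)\beta$.*

For a rule $f$, write $\Pi_I(f)$ for the profile of $n\mapsto f(x_n)$. Let $\nu=2D\exp(-2\beta^2N/k^2)$.

**Lemma 4.2.** *Fix $J\subseteq[N]$ with $|J|\le k/\beta^2$. Let $f$ be a rule that depends on the sample only through $(x_n)_{n\in J}$. Then $\|\Pi_I(f)-\Pi_v(f)\|_\infty\le2\beta$ with probability at least $1-\nu$.*

*Proof.* Condition on $(x_n)_{n\in J}$. Each entry of $\Pi_I(f)$ is an average of $N^k$ terms in $[0,1]$. A term whose indices are distinct and outside $J$ has the corresponding entry of $\Pi_v(f)$ as its mean. The other terms form a fraction at most $(k|J|+k^2)/N\le\beta$. Changing one sample point outside $J$ moves the average by at most $k/N$. By McDiarmid's inequality, the average deviates from its mean by more than $\beta$ with probability at most $\nu/D$. Take a union bound over the entries. ∎

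*Proof of Theorem 4.1.* The bound on updates is Lemma 3.5 with $F=e_{\sigma(n)}$ and $G=g(x_n)$, for $n$ uniform in $[N]$.

(a) Partition $[0,1]^D$ into $\beta^{-D}$ cubes of side $\beta$. Before sampling, choose a representative rule $p'$ for each cube that contains a profile under $v$. By Lemma 4.2 with $J=\emptyset$, all representatives satisfy $\|\Pi_I(p')-\Pi_v(p')\|_\infty\le2\beta$, except with probability $\beta^{-D}\nu\le\rho/2$.

Given $p$, take the representative $p'$ of its cube and draw $\sigma(n)\sim p'(x_n)$ independently. Each entry of $\Pi_I(\sigma)$ has mean within $k^2/N\le\beta$ of the entry of $\Pi_I(p')$, and has bounded differences $k/N$. So $\|\Pi_I(\sigma)-\Pi_I(p')\|_\infty\le2\beta$ with probability at least $1-\nu>0$. The three errors sum to $5\beta$.

(b) Rounding changes each $g_a$ by at most $\beta$. Thus every slice searched in step 1 and every outcome $a$ satisfy
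$$
\Big|\frac1N\sum_n\phi(x_n)\big(\sigma_a(n)-f_{\sigma,a}(x_n)\big)\Big|\le2\beta .
$$
In an entry of $\Pi_I(\sigma)$, replace $\sigma$ by $f_\sigma$ one position at a time. Each change is an average of these discrepancies, multiplied by numbers in $[0,1]$. Hence $\|\Pi_I(\sigma)-\Pi_I(f_\sigma)\|_\infty\le2k\beta$.

The *transcript* of Decode lists $j,i,a,\xi$ and the sample indices of $\mathbf t$ for each update. There are at most $(2k|\Gamma|qN^{k-1}+1)^{1/\beta^2}$ possible transcripts. Each defines a rule that depends on a fixed set of at most $k/\beta^2$ sample indices. For large $C_2$, the number of transcripts times $\nu$ is at most $\rho/2$. So with probability at least $1-\rho/2$, the conclusion of Lemma 4.2 holds for all of them. Then $\|\Pi_I(f_\sigma)-\Pi_v(f_\sigma)\|_\infty\le2\beta$ for every $\sigma$. ∎

## 5 Applications and Limits

### 5.1 Which Judgments Can Be Enforced

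Fix $q$, $\Gamma$ and $\ell$, and suppose the menu has a "no constraint" answer $\bot$ with $\ell(\bot,\cdot)=0$. An input to $\mathrm{CSP}(\ell)$ is a list of constraints, each consisting of an answer $j$ and $k$ distinct variables $n_1,\dots,n_k$. The cost of an assignment $\sigma$ is the sum of $\ell(j,\sigma(n_1),\dots,\sigma(n_k))$ over the list. Taking $\ell\le0$ and $\alpha\le1$ below covers maximization problems.

**Theorem 5.1.** *For every constant $\alpha>0$, the following are equivalent.*

1. *A randomized algorithm, in time polynomial in the input length and $1/\varepsilon$, finds an assignment for $\mathrm{CSP}(\ell)$ of cost at most $\alpha\cdot\mathrm{OPT}+\varepsilon$ with probability at least $2/3$.*
2. *An oracle-efficient learner, in time $\mathrm{poly}(d,1/\varepsilon)$, outputs a rule with $L_w(f)\le\alpha\inf_{p\in\mathcal B}L_w(p)+\varepsilon$ with probability at least $2/3$, for all $\mathcal H$, $\mathcal P$ and $w$.*

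*Proof.* (1 ⇒ 2) Apply Theorem 3.1 with accuracy $\varepsilon'$, confidence $\delta=1/6$, and the following solver. Let $M=\lceil|\Gamma|/\varepsilon'\rceil$. For each $j$ and each tuple $\mathbf n$ of distinct indices, create $\lfloor MI_j(\mathbf n)\rfloor$ copies of the constraint $(j,\mathbf n)$. The cost of any $\sigma$, divided by $MN^k$, is within $k^2/N+|\Gamma|/M\le2\varepsilon'$ of $L_I(\sigma)$.

Run the algorithm from (1) $O(\log T)$ times and return the best assignment. With probability at least $5/6$, this succeeds in every round. Parts 2 and 3 of Theorem 3.1 then give
$$
L_w(f_\sigma)\le\alpha\inf_{p\in\mathcal B}L_w(p)+O\big((1+\alpha)D\varepsilon'\big). \tag{4}
$$
Take $\varepsilon'$ to be a small multiple of $\varepsilon$.

(2 ⇒ 1) Given $M$ constraints on $n$ variables, let individuals be uniform on $[n]$ and let $\mathcal H=\{0,1\}^{[n]}$. Then $d=n$, the oracle is trivial to implement, and $\mathcal B$ contains every assignment. To answer a question, pick a random constraint. Return its answer if its variables are the tuple in the question, and return $\bot$ otherwise.

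Now $Mn^kL_w(f)$ is the expected cost of an assignment drawn independently from $f$. Run the learner with accuracy $\varepsilon/(Mn^k)$, and round its output by conditional expectations. ∎

**Corollary 5.2.** *Let $k=q=2$, and fix any menu and any $\ell\ge0$. An oracle-efficient learner achieves, with probability at least $2/3$,*
$$
L_w(f)\le O\big(\sqrt{\log(1/\varepsilon)}\big)\cdot\inf_{p\in\mathcal B}L_w(p)+\varepsilon .
$$

*Proof.* Each $\ell(j,\cdot)$ is a nonnegative combination of the indicators of the four outcome patterns. Each indicator is the violation of a two-literal clause. After rounding weights as above, the solver faces Min 2CNF Deletion on $N$ variables, which has a randomized polynomial-time $O(\sqrt{\log N})$-approximation [2]. Use (4) with $\varepsilon'$ a small multiple of $\varepsilon^2$, and note that $N=\mathrm{poly}(1/\varepsilon)$. ∎

### 5.2 Ranking

Suppose the panel says which of two individuals should rank higher, so that $\Gamma=\{1,2\}$. A score loses $1$ when it reverses the panel's choice, and $1/2$ when it ties the pair. Let $\mathcal F$ be a class of real scores $g$ such that $\mathbb 1[g>\theta]$ and $\mathbb 1[g\ge\theta]$ lie in $\mathcal H$ for all $\theta$.

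**Corollary 5.3.** *For every fixed $\zeta>0$, an oracle-efficient learner outputs, with probability at least $2/3$, a randomized score with loss at most $(1+\zeta)\inf_{g\in\mathcal F}L_w(g)+\varepsilon$.*

*Proof.* Let $q=2\lceil1/\varepsilon\rceil+1$. The quantiles of $g$ cut the line into at most $q$ pieces, each a single point or an open interval of probability at most $\varepsilon$. Replacing $g$ by the index of its piece gives a rule in $\mathcal B$. This changes the loss by at most $\varepsilon$, since only pairs in a common open interval are affected.

Apply Theorem 3.1 with accuracy $\varepsilon/D$ and the following solver. For $n\ne n'$, let $W_{nn'}=(I_1(n,n')+I_2(n',n))/2$, so that $W_{nn'}+W_{n'n}=1$. A total order on $[N]$ has loss
$$
\frac1{2N}+\frac2{N^2}\sum_{n\text{ below }n'}W_{nn'} .
$$
Minimizing the sum is weighted feedback arc set on tournaments, which has a polynomial-time $(1+\zeta)$-approximation [19]. The best order is no worse than the best assignment, because random tie-breaking preserves expected loss. The solver cuts its order into $q$ nearly equal blocks, which changes the loss by at most $1/q+1/N$. All additive errors are $O(\varepsilon)$, so rescaling $\varepsilon$ completes the proof. ∎

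### 5.3 The Full Pareto Frontier

**Corollary 5.4.** *With $K$ oracle calls and $\mathrm{poly}(d)\,2^K$ time, one can compute a list of rules, together with their profiles to within $\varepsilon$, such that every $p\in\mathcal B$ has a listed $f$ with $\|\Pi_w(f)-\Pi_w(p)\|_\infty\le2\varepsilon$. The success probability is at least $1-\delta$.*

*Proof.* In Theorem 3.1, let the solver return all $q^N$ assignments. ∎

The panel can therefore decide *afterwards* how to aggregate its members' judgments and trade them against error. Any Lipschitz objective and constraints on the profile can be handled up to additive error, with no further questions or oracle calls. One example is the fraction of violated pairs studied in [21], for quantized scores and distances.

### 5.4 Mixtures Do Not Suffice

Our rules combine hypotheses nonlinearly. We show that this cannot be avoided.

**Theorem 5.5.** *For every even $r\ge2$, there are a population, a pairwise panel, a nonnegative loss, and classes $\mathcal H_b$ for $b\in\{0,1\}^r$, with the following properties. Each class has VC dimension at most $2r$ and contains a hypothesis of loss $0$. Suppose that for every $b$ and every valid oracle, an algorithm outputs a distribution over $\mathcal H_b$ of loss less than $1/(8r)$ with probability at least $2/3$. Then it makes at least $e^{r/8}/3$ oracle calls in the worst case.*

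*Proof.* Let individuals be uniform on $[r]\times\{0,1\}$. For each $i$, the panel demands that exactly one of $(i,0)$ and $(i,1)$ be accepted, in which case we call pair $i$ *split*. It imposes no other constraints. The loss is the probability of a violation, and a random pair is constrained with probability $1/(2r)$.

Let $\mathcal G$ contain all classifiers that split at most $r/2$ pairs. Let $h_b(i,a)=\mathbb 1[a=b_i]$, which has loss $0$, and put $\mathcal H_b=\mathcal G\cup\{h_b\}$.

Consider a mixture over $\mathcal G$ with acceptance probabilities $p_i,p_i'$ on pair $i$. Then $\sum_i|p_i-p_i'|\le r/2$, and pair $i$ is violated with probability
$$
p_ip_i'+(1-p_i)(1-p_i')\ge\tfrac12\big(1-|p_i-p_i'|\big).
$$
So the loss is at least $1/(8r)$. If one hypothesis is drawn for everyone, the loss is at least $1/(4r)$. In either case, a successful output must put mass on $h_b$.

Fix an oracle query with costs $c(i,a)$. Let $\bar c$ be half of their sum, and let $\gamma_i=|c(i,0)-c(i,1)|/2$. For uniform $b$, the cost of $h_b$ is $\bar c-\sum_i\xi_i\gamma_i$, with independent uniform signs $\xi_i$.

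Let $\theta$ be the $(r/2)$th largest $\gamma_i$. Split the $r/2$ pairs with the largest $\gamma_i$ in the cheaper way, and take the cheaper unsplit option on the other pairs. This gives a member of $\mathcal G$ with cost at most $\bar c-\sum_i(\gamma_i-\theta)_+-r\theta/2$. As in the truncation argument of [8], $h_b$ can be strictly cheaper only if
$$
\sum_i\xi_i\min(\gamma_i,\theta)>r\theta/2 .
$$
By Hoeffding's inequality, this has probability at most $e^{-r/8}$.

Let the oracle return a fixed minimizer over $\mathcal G$ unless $h_b$ is strictly cheaper. Fix the algorithm's samples and coins, and suppose it makes at most $M$ calls. Except with probability $Me^{-r/8}$ over $b$, its run coincides with its run on the oracle for $\mathcal G$. The output of that run is successful for at most one $b$. Hence $Me^{-r/8}+2^{-r}\ge2/3$, which gives the bound. ∎

Corollary 5.2 achieves loss $1/(9r)$ on these problems in time polynomial in $r$.

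## A Omitted Details in Section 3

### A.1 Proof of Lemma 3.2

We use the matrix Chernoff bound [25, Theorem 1.1] in the following form. If $X_1,\dots,X_s$ are independent $n\times n$ matrices with $0\preceq X_l\preceq R\cdot\mathrm{Id}$ and mean $\mathrm{Id}$, then $\frac1s\sum_lX_l\succeq\frac12\mathrm{Id}$ except with probability $ne^{-s/(8R)}$.

Let $\pi=2se^{-s\beta^2/32}$. We may assume $\pi<1$, which implies $2/s\le\beta^2$. Put $\lambda=\pi/(2s^2)\le\beta^2$. The operator $S=\mathbb E\,\phi\langle\phi,\cdot\rangle$ has trace at most $1$. Let $V$ be the span of its eigenvectors with eigenvalue above $\lambda$, so that $\dim V\le1/\lambda$. Single and double primes denote projections onto $V$ and $V^\perp$.

*The component in $V^\perp$.* For $l\ne l'$ we have $\mathbb E\langle\phi_l'',\phi_{l'}''\rangle^2=\mathrm{tr}\big((S|_{V^\perp})^2\big)\le\lambda$. By Markov's inequality, except with probability $\pi/2$, the off-diagonal part of the Gram matrix of the $\phi_l''$ has Frobenius norm at most $1$. The Gram matrix then has operator norm at most $2$. For $g$ as in the lemma, this gives
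$$
\frac1s\sum_l\langle\phi_l,g''\rangle^2\le\frac2s\le\beta^2,\qquad\text{and hence}\qquad\frac1s\sum_l\langle\phi_l,g'\rangle^2\le4\beta^2 .
$$

*The component in $V$.* Let $M=S|_V+\beta^2\mathrm{Id}$ and
$$
X_l=M^{-1/2}\big(\phi_l'\langle\phi_l',\cdot\rangle+\beta^2\mathrm{Id}\big)M^{-1/2}.
$$
These matrices have mean $\mathrm{Id}$ and norm at most $2/\beta^2$. So their average is at least $\frac12\mathrm{Id}$, except with probability $\lambda^{-1}e^{-s\beta^2/16}=\pi/2$. On both good events,
$$
\langle g',Sg'\rangle\le\frac2s\sum_l\langle\phi_l,g'\rangle^2+\beta^2\le9\beta^2 .
$$
Since $V$ is invariant under $S$, we conclude that $\langle g,Sg\rangle\le9\beta^2+\lambda\le16\beta^2$. ∎

### A.2 The Estimates

Each estimate below is allowed failure probability $\delta'$, chosen in A.3. We use the standard VC bound: for i.i.d. pairs $(x,b)$ with $|b|\le R$, a sample of size $O(R^2\eta^{-2}(d+\log(1/\delta')))$ estimates $\mathbb E[b\,h(x)]$ within $\eta$ for all $h\in\mathcal H$ simultaneously.

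For a slice $\phi\in\Phi$ and a fresh individual $z$, we can observe a value in $[0,1]$ with conditional mean $\phi(z)$. For a slice of $v$, we evaluate it. For a slice of $w$, we ask one question, and its answer serves every $j\in\Gamma$.

**Audit.** By (2),
$$
\langle Q_U\phi,h\rangle=\langle\phi,h\rangle-\Big\langle\sum_lc_lu_l,\ h\Big\rangle,\qquad\|c\|_2\le1 .
$$
We estimate the right side in three steps.

1. Estimate $\langle\phi,h\rangle$ within $\beta/8$, uniformly over $\mathcal H$. For slices of $w$ this is done only once, since neither the slices nor $\mathcal H$ change.

2. Let $G_{ll'}=\langle u_l,u_{l'}\rangle$ and $b_l=\langle u_l,\phi\rangle$. Taking inner products of (2) with each $u_l$ gives $(\mathrm{Id}+G)c=b$. From fresh samples, compute empirical versions $\tilde G,\tilde b$ with entrywise error at most $\kappa=\beta/(32r_0^2)$. By Hoeffding's inequality, the sample size does not depend on $d$. Solve $(\mathrm{Id}+\tilde G)\tilde c=\tilde b$. Then
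$$
(\mathrm{Id}+\tilde G)(\tilde c-c)=(\tilde b-b)+(G-\tilde G)c .
$$
The empirical Gram matrix $\tilde G$ is positive semidefinite. So $\|\tilde c-c\|_2\le2r_0\kappa$, and $\|\tilde c-c\|_1\le\beta/16$.

3. The known function $\sum_l\tilde c_lu_l$ is bounded by $r_0+1$. Estimate its inner product with $h$ within $\beta/16$, uniformly over $\mathcal H$. This uses fresh individuals but no questions.

Let $E_\phi$ be the difference between the empirical averages in steps 1 and 3. It has the form that Audit requires, and its error is at most $\beta/8+\beta/16+\beta/16=\beta/4$.

**Step 3 of Algorithm 1.** There are at most $r_0^k+q^{N+k}$ tests, all fixed before this step draws its sample. By Hoeffding's inequality and a union bound, it suffices to ask $O(\mu^{-2}(N\log q+\log(r_0|\Gamma|/\delta')))$ questions about fresh tuples.

### A.3 Failure Probability and Resources

**Failure probability.** We abort if the number of rounds exceeds $T$ or a list in Audit grows beyond $r_0$. The number of estimation steps is then bounded by a polynomial $K_0$ that does not depend on $\delta'$. Set $\delta'=\delta/(3K_0)$, so that all estimates are accurate except with probability $\delta/3$. Theorem 4.1 fails in some round with probability at most $T\rho=\delta/3$.

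Lemma 3.2 is used at most $k|\Gamma|(T+1)$ times. Put $B=|\Gamma|/(\beta\delta)\ge2$. Both $s$ and $T$ are at most $(C_1B)^{O(1)}$, with exponents that depend only on $k$. The total failure probability of these uses is therefore at most $(C_1B)^{O(1)}B^{-C_1/32}$. This is below $\delta/3$ when $C_1$ is large.

**Questions.** Step 1 of the Audit estimates uses $O(ks\beta^{-2}(d+\log(1/\delta')))$ questions in total. All other estimates together use at most $K$. This gives the stated bound.

Every question has one of $ks+1$ types. It either places a fresh individual at a given position in a given precedent from $A$, or it consists of a fresh tuple. We can ask the maximum needed number of each type in advance, and read the answers as they are needed. The questionnaire is thus non-adaptive.

**Time.** Each call to Audit makes at most $2m(r_0+1)$ oracle calls, and each step of Decode searches $O(|\Gamma|qN^{k-1})$ candidates. It remains to check that the recursively defined panels and rules can be evaluated efficiently.

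Call the factors of the tests used in updates *basic functions*. There are at most $kT$ of them. Given the values on $k$ individuals of the basic functions from earlier rounds, we evaluate the current panel by replaying its updates.

A new basic function is either a hypothesis or a coordinate of a decoded rule. Evaluating a decoded rule at $x$ takes at most $\beta^{-2}$ evaluations of that round's panel, on $x$ and on precedents whose basic function values we store. We can therefore compute all basic functions at $x$ in order of creation, each only once, and then compute $f_\sigma(x)$.

Finally, basic functions take values that are multiples of $\beta$. Projection onto a simplex multiplies a common denominator by at most the number of coordinates. All numbers therefore have polynomial bit length, and evaluation takes time at most $K$. ∎
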